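# A little hindsight: Look-backs restore the best of both worlds in best-arm identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner that must find the best arm in hindsight of an arbitrary reward sequence cannot also be optimal on stochastic rewards. The proof of this fact uses that a missed reward is lost. We ask what happens if the learner, besides its $n$ pulls, may look up $b$ of the rewards it missed. For every gap profile on $K$ arms, we give lower bounds in both worlds, and one learner matches both up to a factor $\log K$. In the worst case over the gaps, the answer is exact up to constants. The best stochastic error exponent that a robust learner can guarantee is $n/(\rho H_{\rm SR})$, where $H_{\rm SR}$ is the usual stochastic complexity and
$$\rho\asymp\max\big\{\log K,\ \min\{\sqrt K,\ (n/b)^{1/3}\}\big\}.$$
Thus order $n/\log^3K$ look-backs are necessary and sufficient for the best of both worlds.

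## 1 Introduction

In fixed-budget best-arm identification, a table $g\in[0,1]^{K\times n}$ assigns a reward to each of $K$ arms in each of $n$ rounds. The learner sees one entry per round and then names an arm. If the rewards are i.i.d., it should name the arm with the largest mean. If an adversary wrote the table, it should name the arm with the largest total.

Abbasi-Yadkori, Bartlett, Gabillon, Malek and Valko (2018) asked whether one learner can be optimal in both cases. This is the **best of both worlds (BOB)** challenge. They showed that it cannot be met: a learner that is reliable on adversarial tables pays a complexity $H_{\rm BOB}$ on stochastic ones, and $H_{\rm BOB}/H_{\rm SR}$ can be of order $\sqrt K$.

Their adversary hides an arm among many poor ones for a short initial period. By the time the learner sees that this arm matters, the rounds that decide its total are gone. Yet the task is about the past, and parts of the past can often be recovered at a cost. So we ask: *How much hindsight does it take to find the best arm in hindsight at no cost to the stochastic rate?* We let the learner make $b$ **look-backs**, each revealing one entry from an earlier round.

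**Our contributions.**

- We identify the optimal stochastic exponent of robust learners for every gap profile and every $b\le n$, up to a factor $\log K$ (Theorems 2 and 4).
- We do the same for the adversarial exponent, when $K$ and $n/b$ exceed a constant (Theorems 1 and 4). A single learner attains both exponents.
- We prove the cube-root law of the abstract and the threshold $n/\log^3K$, with no logarithmic slack (Theorems 3 and 4, Corollary 5).

Look-backs can be almost worthless in each world separately and still remove the conflict between the two. With $b=n/K$, the optimal exponent of each world changes by at most a constant factor. On some problems, however, the cost of robustness falls from order $\sqrt K$ to at most order $\log K$.

**Related work.** Successive Rejects (Audibert et al., 2010) and Sequential Halving (Karnin et al., 2013) have stochastic exponent of order $n/(H_{\rm SR}\log K)$. The logarithm is necessary (Carpentier and Locatelli, 2016).

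The closest work is that of Abbasi-Yadkori et al. (2018), which is the case $b=0$. Our lower bounds extend their two constructions. Our learner keeps their idea of sampling an arm roughly in inverse proportion to its estimated rank. Their learner P1 is guaranteed the exponent $n/(H_{\rm BOB}\log^2K)$, and at $b=0$ ours saves one logarithm.

Later work treats linear bandits (Xiong et al., 2023; Maynard-Zhang et al., 2026), common shifts of the means (Zierahn et al., 2026), and the best arm of a future window (Brukhim et al., 2026). Extra feedback about the *current* round has been studied for regret (Seldin et al., 2014; Bacchiocchi et al., 2026). We know of no earlier study of access to missed rewards in this problem.

Two further ingredients of our learner have precedents. Restarting Sequential Halving on doubling budgets appears in Jamieson and Talwalkar (2016) and Zhao et al. (2023). Consistency tests appear in Bubeck and Slivkins (2012) and Auer and Chiang (2016). Their tests look for evidence of an adversary, whereas ours checks whether such evidence was a sampling accident.

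**Where look-backs arise.** A laboratory that runs one assay per patient can freeze some specimens and run another assay later. A team that scores one model per request can replay logged requests. An agency that watches one target per week can request old records. If a look-back costs as much as $\lambda\ge1$ pulls, doubling the expenditure brings the overhead $\rho$ down to $O(\log K+\lambda^{1/3})$.

## 2 Problem formulation with look-backs

Let $K\ge2$ and $0\le b\le n$ be known integers. Write $[K]=\{1,\dots,K\}$ and $L=\lceil\log_2K\rceil$.

> The table $g$ is fixed before the game, independently of the learner's randomness.
>
> **For** $t=1,\dots,n$:
>
> ▸ The learner pulls an arm $I_t$ and observes $g_{I_t,t}$. This is a *live pull*.
>
> ▸ It may then read, one at a time, entries $g_{k,t'}$ with $t'\le t$. At most $b$ such look-backs are allowed in the whole game.
>
> Finally, it recommends an arm $J$.

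Our lower bounds allow look-backs at any time. Our learner makes all of them after round $n$.

**Adversarial case.** The table is arbitrary, and $\mu_k=\frac1n\sum_tg_{k,t}$.

**Stochastic case.** The entries are independent, and those of row $k$ have a common law with mean $\mu_k$.

In both cases we assume that $\mu$ has a unique maximizer. The probability that $J$ differs from it is denoted $\mathrm{err}_{\rm ADV}$ or $\mathrm{err}_{\rm STO}$. With $\mu_{(1)}>\mu_{(2)}\ge\cdots\ge\mu_{(K)}$, the sorted gaps are $\Delta_k=\mu_{(1)}-\mu_{(k)}$ for $k\ge2$, and $\Delta_1=\Delta_2$.

A learner is **$\varepsilon$-robust** if $\mathrm{err}_{\rm ADV}\le1/4$ on every table whose smallest gap is at least $\varepsilon$.

**Notions of complexity.** Minima and maxima over $k$ run over $2\le k\le K$. The three complexities used by Abbasi-Yadkori et al. are
$$H_{\rm SR}=\max_k\frac k{\Delta_k^2}\ \le\ H_{\rm BOB}=\max_k\frac k{\Delta_1\Delta_k}\ \le\ H_{\rm UNIF}=\frac K{\Delta_1^2}.$$
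With two budgets it is easier to work with exponents. We define
$$R_{\rm ADV}(n,b)=\min_k\Big(\frac nK+\frac bk\Big)\Delta_k^2,\qquad 
R_{\rm BOB}(n,b)=\min\Big\{\frac n{H_{\rm SR}},\ \min_k\Big(\frac{n\Delta_1\Delta_k}k+b\Delta_k^2\Big)\Big\}.$$
At $b=0$ they equal $n/H_{\rm UNIF}$ and $n/H_{\rm BOB}$. We also set
$$k_*=\min\{K,(n/b)^{2/3}\},\qquad \rho=\max\{L,\sqrt{k_*}\},$$
with $k_*=K$ when $b=0$.

**Class of problems.** A *reference profile* is a sequence $0<\Delta_1=\Delta_2\le\dots\le\Delta_K\le1/20$. A problem is *close* to it if its sorted gaps $\Delta'_k$ satisfy
$$\Delta_{k-1}/2\le\Delta'_k\le3\Delta_k\qquad(2\le k\le K).$$
Since $k\le\frac32(k-1)$ for $k\ge3$, the values of $R_{\rm ADV}$, $R_{\rm BOB}$ and $1/H_{\rm SR}$ for a close problem are between $1/6$ and $9$ times their reference values.

## 3 General adversarial case: Live pulls shortlist, look-backs decide

Without look-backs, only the smallest gap matters against an adversary. With them, the whole profile matters. Uniform live pulls reduce the field to about $Kb/n$ arms. A look-back at a uniformly random round is an i.i.d. sample with mean $\mu_k$, so a stochastic algorithm can then choose among these arms. Theorem 4 shows that this gives the exponent $R_{\rm ADV}(n,b/L)$, which is nearly the best possible.

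**Theorem 1 (Lower bound for the adversarial problem).** *Fix a reference profile. Suppose $K\ge10^4$, $b\le n/10^4$ and $n\Delta_1^2\ge16\ln(16K)$. For every learner there is a table close to the profile on which*
$$\mathrm{err}_{\rm ADV}\ge\tfrac18\exp\big(-268\,R_{\rm ADV}(n,b)\big).$$

Some restriction on $K$ and $b$ is needed: if $K=2$ and $b=n$, the learner can read the whole table.

**Sketch of the proof** *(full proof in Appendix B)*: All arms look alike during the first half of the game. The second half reveals that the $k$ contenders include the arms that were pulled least. One of them gets $O(n/K)$ live pulls and $O(b/k)$ look-backs in the first half. Raising its mean there by $O(\Delta_k)$ makes it the best arm.

## 4 The best of both worlds challenge with look-backs

**What can a look-back repair?** Early live pulls must be shared among all arms that look alike. Look-backs can wait until the learner knows which of these arms matters. This is why $n$ is divided by $k$ in $R_{\rm BOB}$ and $b$ is not.

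**Theorem 2 (Lower bound for the BOB challenge).** *Fix a reference profile with $n\Delta_1^2\ge8\ln(8K)$. For every $(\Delta_1/2)$-robust learner there is a Bernoulli problem close to the profile on which*
$$\mathrm{err}_{\rm STO}\ge\tfrac14\exp\big(-360\,R_{\rm BOB}(n,b)\big).$$

**Sketch of the proof** *(full proof in Appendix C)*: Let the best arm of a stochastic problem imitate an arm of rank about $k$ for about $n\Delta_1/\Delta_k$ rounds. It is then no longer best in hindsight. The learner sees the imitation through $O(n\Delta_1/(k\Delta_k))$ live pulls and at most $b$ look-backs, and each carries information $O(\Delta_k^2)$.

Three regimes illustrate the formula.

▸ **Flat gaps.** Here $H_{\rm BOB}=H_{\rm SR}$, and $R_{\rm BOB}(n,b)=n/H_{\rm SR}$ for all $b$.

▸ **Two-level gaps.** Let $\Delta_k=\Delta_1\sqrt{K/2}$ for all $k\ge3$. Then
$$R_{\rm BOB}(n,b)=\min\big\{n,\ n\sqrt{2/K}+bK\big\}/H_{\rm SR}.$$
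One look-back is worth order $K^{3/2}$ live pulls, and the conflict is gone at $b=n/K$. At that budget, $R_{\rm ADV}$ is still at most $\frac32n/H_{\rm UNIF}$.

▸ **Square-root gaps.** Let $\Delta_k=\Delta_1\sqrt{k/2}$ for $k\ge2$. The three classical complexities are the same as for two-level gaps, but now
$$R_{\rm BOB}(n,b)=\min\big\{n,\ \min_k(n\sqrt{2/k}+bk)\big\}/H_{\rm SR}.$$
The adversary answers look-backs by hiding less deep and for longer. Its best choice is $k\asymp k_*$, which produces the cube root.

**Theorem 3 (Lower bound for the cube-root law).** *Let $n\ge800K^2\ln(8K)$. For every $\frac1{20K}$-robust learner there is a Bernoulli problem with $H_{\rm SR}\le1200K^2$ on which*
$$\mathrm{err}_{\rm STO}\ge\tfrac14\exp\Big(-\frac{10^4\,n}{\rho H_{\rm SR}}\Big).$$

**Remark.** Extra observations alone do not give the cube root. If the $b$ extra reads must concern the current round, Theorem 3 holds, up to constants, with $\min\{\sqrt K,n/b\}$ in place of $\rho$ (Appendix C). At $b=n/\sqrt K$, such reads leave the overhead at order $\sqrt K$, whereas look-backs reduce it to order $K^{1/6}$.

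## 5 An auditing learner for stochastic and adversarial rewards

The obvious use of look-backs is to re-estimate rounds in which a good arm was neglected. A rough calculation on two-level gaps with $b=n/K$ suggests that this is not enough. Bad luck hides the best arm for $\alpha n$ rounds with probability about $\exp(-\alpha n/H_{\rm SR})$. Estimating those rounds to accuracy $\Delta_1/\alpha$ fails with probability about $\exp(-b/(\alpha^2H_{\rm SR}))$. At $\alpha=K^{-1/3}$, both exponents miss the target by a factor $K^{1/3}$.

In this scenario, though, the live pulls and the look-backs disagree about the same rounds. That is unlikely for *every* table, so the learner can fall back on its stochastic answer without losing robustness. Our learner AUDIT therefore produces one candidate for each world. It prefers the adversarial candidate only if the most damaging live evidence against each of the two survives a second look.

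**Schedule.** If $n<9K$, AUDIT recommends any arm. Otherwise let
$$\tau=\min\big\{n,\max\{9K,\lceil n/K\rceil,bL\}\big\},$$
and let $E$ be the largest integer with $(2^E-1)\tau\le n$. Epoch $\ell<E$ has $T_\ell=2^{\ell-1}\tau$ rounds, and epoch $E$ has the remaining $T_E$ rounds. For $s\in[L]$, set
$$\pi_s=\frac1{2^sL}+\frac{\mathbf 1\{2^s\le2k_*\}}{\sqrt{2^{s+1}k_*}},\qquad N_{\ell,s}=\Big\lceil\frac{T_\ell\pi_s}{20}\Big\rceil,\qquad a=\Big\lfloor\frac b{40}\Big\rfloor,\qquad\kappa=\frac nK+b.$$
The second term of $\pi_s$ serves only to remove a logarithm from the cube-root law. Ties are broken by a fixed rule.

> **In epoch $\ell$:**
>
> 1. *Measure.* Reserve disjoint, uniformly random sets of rounds for the arms. Arm $i$ is pulled in $m_{i,\ell}=\lceil T_\ell(1/K+\pi_s)/20\rceil$ reserved rounds, where $s$ is its level in epoch $\ell-1$. For $\ell=1$, omit $\pi_s$. Let $Y_{i,\ell}$ be its mean reward in these rounds.
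>
> 2. *Run a tournament.* Cut the other rounds, in order of time, into pools $P_{\ell,L},\dots,P_{\ell,1}$ of sizes $\min\{2^s,K\}N_{\ell,s}$. Ignore leftover rounds. All arms enter stage $L$. In stage $s$, split $P_{\ell,s}$ evenly and uniformly at random among the active arms. Record their mean rewards $X_{i,\ell,s}$ and keep the best $2^{s-1}$ arms. The *level* of an arm is the last stage it enters.
>
> 3. *Mark.* At the start of the epoch, independently draw a uniform set $S_\ell$ of $\lfloor bT_\ell/(8n)\rfloor$ of its rounds. If $\ell<E$, also draw a uniform set $S_{\ell,s}$ of $a$ rounds from each pool.
>
> **After round $n$:**
>
> 4. *Choose two candidates.* Let $A$ be the winner of the last tournament. Shortlist the $k_0=\max\{1,\lfloor Kb/(nL)\rfloor\}$ arms with the largest $\tilde\mu_i=\sum_\ell T_\ell Y_{i,\ell}/n$. If $k_0=1$, let $B$ be the shortlisted arm. Otherwise choose $B$ from the shortlist by Successive Rejects, using $\lfloor b/2\rfloor$ look-backs at i.i.d. uniform rounds.
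>
> 5. *Estimate the lead.* Define $\hat\mu_i$ like $\tilde\mu_i$, but replace $Y_{i,\ell}$ by the mean of row $i$ on $S_\ell$ whenever $|S_\ell|>m_{i,\ell}$. Compute $d=\hat\mu_B-\hat\mu_A$ and $\gamma=\kappa d^2$. If $d\le0$ or $\gamma<1$, recommend $A$.
>
> 6. *Audit.* For $i\in\{A,B\}$, consider the stages $(\ell,s)$ with $\ell<E$ that $i$ entered. Find the one minimizing $X_{i,\ell,s}+\sqrt{\gamma/N_{\ell,s}}$, and call the minimum $U_i$. Read the mean $Z_{i,\ell,s}$ of row $i$ on $S_{\ell,s}$. Arm $i$ *passes* if $Z_{i,\ell,s}\le U_i+\sqrt{\gamma/a}$. It passes by default if $a=0$ or $E=1$. Recommend $B$ if both arms pass, and $A$ otherwise.

**Theorem 4 (Upper bounds for AUDIT).** *There is a universal $c>0$ such that, for all $K\ge2$ and $0\le b\le n$, on every table and every stochastic problem respectively,*
$$\mathrm{err}_{\rm ADV}\le K\exp\big(-c\,R_{\rm ADV}(n,b/L)\big),$$
$$\mathrm{err}_{\rm STO}\le K\exp\Big(-c\max\Big\{R_{\rm BOB}(n/L,b),\ \frac n{\rho H_{\rm SR}}\Big\}\Big).$$

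The exponents match Theorems 1 and 2 up to a factor $O(L)$, and Theorem 3 up to a constant. In the stochastic bound, no robust learner avoids the factor $L$ on all problems (Appendix C). Also, $R_{\rm ADV}(n,b/L)\ge n/H_{\rm UNIF}$, so AUDIT always has the adversarial rate of uniform sampling. We have not tried to optimize constants.

**Sketch of the proof** *(full proof in Appendix D)*: On a fixed table, $B$ is the best arm with high probability. The audit compares two random samples from the same pool, so it rarely fails.

On stochastic rewards, $A$ is the best arm with high probability. For $B\ne A$ to lead, one of the two estimates must have large variance. That arm must then have left some tournament too early, say among arms with gap $\delta$. There are three explanations.

- If $b\delta^2$ is small, the term $n\Delta_1\Delta_k/k$ of $R_{\rm BOB}$ makes the early exit unlikely enough.
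- If many other arms were lucky at once, the exit is again unlikely enough.
- Otherwise the arm itself looked worse than it is by order $\delta$, and $b\delta^2$ is large. Then its audit fails.

Auditing the lowest upper confidence bound of an arm checks all of its stages at once, so the look-backs need not be split among them.

**Corollary 5 (Threshold for the best of both worlds).** *If $b\ge n/L^3$, then AUDIT satisfies*
$$\mathrm{err}_{\rm STO}\le K\exp\Big(-\frac{c\,n}{LH_{\rm SR}}\Big)\quad\text{and}\quad\mathrm{err}_{\rm ADV}\le K\exp\Big(-\frac{c\,n}{H_{\rm UNIF}}\Big).$$
*Conversely, fix $c'>0$, $\beta\in(0,1]$ and $K$ with $\sqrt K>10^4L/c'$. Suppose that for arbitrarily large $n$, some learner with $b\le\beta n$ satisfies both bounds on all problems, with $c'$ in place of $c$ and a prefactor $e^{o(n)}$. Then $\beta\ge(c'/10^4)^3/L^3$.*

**Remark.** AUDIT does not need the whole past to be stored. The rounds used in step 4 can be drawn in advance, and those used in steps 5 and 6 are marked before they occur. Only $O(b\log^2K)$ columns must be kept.

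## 6 Possible extensions

**Expiring records.** Suppose that an entry can be read for only a limited time. The learner must then audit before it knows the final candidates, and we do not know the optimal exponent.

**Adaptive adversaries and unknown horizons.** Unlike P1, AUDIT uses the horizon. Its analysis also needs an oblivious adversary, because it samples rounds without replacement. We leave open whether both requirements can be dropped.

**Structured problems.** The audit is cheap because a wrong answer involves only two arms. In linear or combinatorial problems many arms can contribute to one comparison, and it would be interesting to know whether the cube root persists.

## Appendix A: Change of measure

The following is the standard argument (Kaufmann et al., 2016), applied to entries instead of arms.

**Lemma 6.** *Let $\mathbb P$ and $\mathbb Q$ be laws of tables with independent, finitely supported entries. Suppose they agree outside a fixed set $\mathcal T$ of entries, on which they are Bernoulli$(u)$ and Bernoulli$(v)$ respectively, with $u,v\in(0,1)$. Let $N$ be the number of distinct entries of $\mathcal T$ that the learner reads, and let*
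$$D=\mathbb E_{\mathbb P}[N]\,\frac{(u-v)^2}{v(1-v)}.$$
*Then $\mathbb P(J\ne1)+\mathbb Q(J=1)\ge e^{-D}/2$. If $\mathbb P(J=1)\ge1/2$, then $\mathbb Q(J=1)\ge e^{-2D}/4$.*

*Proof.* Include the learner's random seed in the transcript. Given the transcript so far, the next entry to be read is determined. Its value is known if it was read before, and otherwise has its marginal law. By the chain rule, the relative entropy of the two transcript laws is $\mathbb E_{\mathbb P}[N]\operatorname{kl}(u,v)\le D$.

The first claim is the Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2). The second follows from data processing and $\operatorname{kl}(p,q)\ge p\ln(1/q)-\ln2$. ∎

We use two further facts about a reference profile.

*Lifting.* The *base means* are $1/2$ for arm 1 and $1/2-\Delta_j$ for each arm $j\ge2$. *Lifting* arm $i\ge2$ changes its mean to $1/2+\Delta_1$. The smallest gap is then $\Delta_1$, and the gap of rank $r\ge3$ is $\Delta_{r-1}+\Delta_1$ or $\Delta_r+\Delta_1$. So for both base and lifted means, the gap of rank $r\ge2$ lies in $[\Delta_{r-1},2\Delta_r]$.

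*Typical tables.* A table drawn with independent entries is *typical* if each row average is within $\Delta_1/4$ of its expectation. By Hoeffding's inequality,
$$\Pr(\text{not typical})\le2Ke^{-n\Delta_1^2/8}.\tag{1}$$
The sorted gaps of a typical table are within $\Delta_1/2$ of those of its expected row averages. If these averages are the base or lifted means, the table is therefore close to the profile and has the same best arm as they do.

## Appendix B: Lower bound in the general adversarial case

*Proof of Theorem 1.* Let $k$ attain $R=R_{\rm ADV}(n,b)$, and let $h=\lfloor n/2\rfloor$. The assumptions give $n/h\le5/2$.

Fill the first $h$ columns with independent Bernoulli$(1/2)$ entries. The live pulls in these rounds do not depend on later columns. Label the arms so that $2,\dots,k$ have the fewest expected live pulls in these rounds. Their average is then at most $h/K$.

In the other columns, give arm 1 the reward $1/2$ and each arm $j\ge2$ the reward $1/2-n\Delta_j/(n-h)$. Call this law $\mathbb P$. Its expected row averages are the base means.

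For some $i\in\{2,\dots,k\}$, the expected number of reads of the first $h$ entries of row $i$ is at most
$$\frac hK+\frac b{k-1}\le2\Big(\frac nK+\frac bk\Big).$$
Let $\mathbb Q$ raise the mean of these entries by $(n/h)(\Delta_i+\Delta_1)\le5\Delta_k\le1/4$. This lifts arm $i$. In Lemma 6,
$$D\le2\Big(\frac nK+\frac bk\Big)\cdot\frac{16}3\cdot25\Delta_k^2\le268R.$$
Hence $\mathbb P(J\ne1)+\mathbb Q(J=1)\ge\frac12e^{-268R}$.

Next, $268R\le268(n/K+b/2)\Delta_1^2\le n\Delta_1^2/16$ and $\ln(16K)\le n\Delta_1^2/16$. So the bound (1) is at most $\frac18e^{-268R}$ under each law. The probabilities of erring on a typical table under $\mathbb P$ and under $\mathbb Q$ therefore sum to at least $\frac14e^{-268R}$. By averaging, some typical table has error probability at least $\frac18e^{-268R}$. ∎

## Appendix C: Lower bounds in the best of both worlds

*Proof of Theorem 2.* Let BASE be the Bernoulli problem with the base means. Let $\mathrm{STO}_i$ be the one with arm $i$ lifted. It is close to the profile, and $J=1$ is an error on it.

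Consider any law with independent entries under which the expected average of arm 1 exceeds all others by at least $\Delta_1$. By (1) and robustness,
$$\Pr(J=1)\ge(3/4)^2\ge1/2.\tag{2}$$
We apply Lemma 6 with such a law as $\mathbb P$ and with $\mathbb Q=\mathrm{STO}_i$, for some $i\le k$ chosen below. In both cases $|u-v|\le2\Delta_k$ and $1/2\le v\le0.55$, so $D\le18\Delta_k^2\,\mathbb E_{\mathbb P}[N]$. It suffices to obtain $D\le180R$, where $R=R_{\rm BOB}(n,b)$.

*Case 1: $R=n\Delta_k^2/k$ for some $k$.* Take $\mathbb P=\mathrm{BASE}$. Some $i\in\{2,\dots,k\}$ is read at most $2n/(k-1)\le4n/k$ times in expectation. Hence $D\le72R$.

*Case 2: $R=n\Delta_1\Delta_k/k+b\Delta_k^2$ for some $k$.* Let $k/2<i\le k$. Since $k$ is a minimizer and $b\Delta_i^2\le b\Delta_k^2$, we have $\Delta_i/i\ge\Delta_k/k$. Thus $\Delta_i\ge\Delta_k/2$. Set
$$t=\min\{n,\lceil4n\Delta_1/\Delta_k\rceil\}\le5n\Delta_1/\Delta_k.$$
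Choose $i\in(k/2,k]$ with at most $2t/k$ expected live pulls in the first $t$ rounds of BASE. Let $\mathbb P$ follow BASE for $t$ rounds and $\mathrm{STO}_i$ afterwards.

The expected average of arm $i$ is $1/2+\Delta_1-(t/n)(\Delta_i+\Delta_1)$. This is at most $1/2-\Delta_1$, both when $t=n$ and when $t\ge4n\Delta_1/\Delta_k$. So (2) applies. The first $t$ live pulls have the same law as in BASE, which gives
$$D\le18\Delta_k^2(2t/k+b)\le180R.\qquad∎$$

*Proof of Theorem 3.* Both profiles below have $\Delta_1\ge1/(10K)$, so the assumptions of Theorem 2 hold for them.

*Case $\rho=\sqrt{k_*}$.* Take $\Delta_k=\sqrt{k/K}/20$ for $k\ge2$. This profile has $H_{\rm SR}=400K$. The integer $k=\max\{2,\lceil k_*\rceil\}$ lies in $[k_*,\min\{K,2k_*\}]$, and $bk_*\le n/\sqrt{k_*}$. Hence
$$R_{\rm BOB}(n,b)\le\frac{n\sqrt{2/k}+bk}{400K}\le\frac{4n}{\rho\cdot400K}.$$
The problem given by Theorem 2 has $H_{\rm SR}\le6\cdot400K\le1200K^2$. The claim follows because $360\cdot4\cdot6\le10^4$.

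*Case $\rho=L$.* We use the construction of Carpentier and Locatelli (2016). Take $\Delta_k=k/(20K)$ for $k\ge2$. There are at most $2n$ reads, and $\sum_{i=2}^K1/i\ge L/4$. So under BASE, some arm $i\ge2$ is read at most $8n/(iL)$ times in expectation.

Let $\mathbb Q$ give this arm the mean $1/2+\Delta_i$. Under $\mathbb Q$, the gap of rank $r\ge2$ is at least $(i+r-2)/(20K)\ge(i+r)/(40K)$. The complexities of $\mathbb Q$ therefore satisfy
$$H_{\rm SR}\le400K^2/i,\qquad H_{\rm BOB}\le800K^2/i.$$
Apply Lemma 6 and (2) with $\mathbb P=\mathrm{BASE}$ and
$$D\le18\Delta_i^2\cdot\frac{8n}{iL}\le\frac{144\,n}{LH_{\rm SR}}.\qquad∎$$

*The factor $L$ is needed.* On the last problem we also have $D\le288n/(LH_{\rm BOB})\le288R_{\rm BOB}(n,b)/L$.

*Extra reads of the current round.* Take the square-root profile above and repeat Case 2 with $k=K$. The first $t$ columns are now read at most $t+b$ times, always within the first $t$ rounds. So we can choose $i>K/2$, which has $\Delta_i\ge\Delta_K/2$, with $\mathbb E_{\mathbb P}[N]\le2(t+b)/K$. Then
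$$D\le\frac{36\,(5n\sqrt{2/K}+b)}{400K}.$$
This proves the remark in Section 4.

## Appendix D: Upper bounds in the best of both worlds

Label the arms so that $\mu_1>\mu_2\ge\dots\ge\mu_K$. If a probability $p$ satisfies $p\le K^Ce^{-y}$ with $C\ge1$, then $p\le p^{1/C}\le Ke^{-y/C}$. So prefactors polynomial in $K$ suffice.

For small $c$, Theorem 4 is trivial whenever the rate multiplying $c$ is below a fixed constant. This covers $n<9K$, where all the rates are at most $2n/K<18$. From now on, $n\ge9K$.

### D.1 Feasibility and concentration

The definitions give
$$\sum_s2^s\pi_s\le5,\qquad\pi_{s+1}\le\frac{\pi_s}{\sqrt2},\qquad2^E\le K+1,$$
$$T_\ell\ge9K,\qquad T_{\ell+1}\le6T_\ell,\qquad T_E\ge n/2.$$

At most $2^s$ arms have level $s$, so step 1 uses at most $6T_\ell/20+K$ rounds. Step 2 uses at most $5T_\ell/20+3K$. The sum is at most $T_\ell$. If $E\ge2$, then $\tau\ge bL$, and each pool has at least $T_\ell/(40L)\ge a$ rounds. The number of look-backs is at most $b/2+2b/8+2b/40\le b$.

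The quantities $\hat\mu_i$ and $Z_{i,\ell,s}$ are defined for all arms, although AUDIT reads only a few of them. Let $M_{i,\ell}=\max\{m_{i,\ell},|S_\ell|\}$, and put
$$v_{i,\ell}=\frac{T_\ell^2}{n^2M_{i,\ell}},\qquad V_i=\sum_\ell v_{i,\ell}.$$
Since $\max\{1,\lfloor y\rfloor\}\ge y/2$, we have $T_\ell\ge M_{i,\ell}\ge\max\{T_\ell/(20K),\,bT_\ell/(16n)\}$. Therefore
$$v_{i,\ell}\le\frac{40T_\ell}{n\kappa},\qquad\frac1n\le V_i\le\frac{40}\kappa.\tag{3}$$
If arm $i$ has level $s$ in epoch $\ell<E$, then also
$$v_{i,\ell+1}\le\frac{20T_{\ell+1}}{n^2\pi_s}.\tag{4}$$

**Lemma 7.** *In both worlds, for every arm $i$ and all $z,v>0$,*
$$\Pr(|\hat\mu_i-\mu_i|\ge z,\ V_i\le v)\le2e^{-2z^2/v},\qquad\Pr(|\tilde\mu_i-\mu_i|\ge z)\le2e^{-nz^2/(10K)}.$$

*Proof.* Let $\mathcal F_\ell$ be generated by all entries and random sets of the first $\ell$ epochs. The size $M_{i,\ell}$ and the choice between the two samples in step 5 are $\mathcal F_{\ell-1}$-measurable. Given $\mathcal F_{\ell-1}$, the chosen sample is a uniform set of $M_{i,\ell}$ rounds, independent of the entries of epoch $\ell$.

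Center the sample mean at $\mu_i$ in the stochastic case, and at the epoch average of row $i$ in the adversarial case. Its conditional moment generating function at $\lambda$ is then at most $e^{\lambda^2/(8M_{i,\ell})}$. This is Hoeffding's bound, which also holds for sampling without replacement (Hoeffding, 1963, Theorem 4). Multiplying over epochs gives
$$\mathbb E\exp\big(\lambda(\hat\mu_i-\mu_i)-\lambda^2V_i/8\big)\le1.$$
Markov's inequality with $\lambda=\pm4z/v$ gives the first claim. The second follows in the same way, using $\sum_\ell T_\ell^2/(n^2m_{i,\ell})\le20K/n$. ∎

### D.2 The adversarial case

Let $R=R_{\rm ADV}(n,b/L)$, and assume $R\ge4$. Note that $R\le\kappa\Delta_1^2$. We bound four failure events.

*Arm 1 is not shortlisted.* Then $k_0<K$, and some arm $j>k_0$ has $\tilde\mu_j\ge\tilde\mu_1$. So some estimate $\tilde\mu_i$ is off by at least $\Delta_{k_0+1}/2$. Since $k_0+1>Kb/(nL)$, we have $n\Delta_{k_0+1}^2/K\ge R/2$. By Lemma 7, the probability is at most $2Ke^{-R/80}$.

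*Arm 1 is shortlisted but $B\ne1$.* Then $2\le k_0\le Kb/(nL)\le b/9$, so $\lfloor b/2\rfloor-k_0\ge b/3$. Theorem 2 of Audibert et al. (2010) states that Successive Rejects, with $N$ samples on $k_0$ arms with rewards in $[0,1]$, errs with probability at most
$$\frac{k_0(k_0-1)}2\exp\Big(-\frac{N-k_0}{(\frac12+\sum_{j=2}^{k_0}\frac1j)\,H}\Big),$$
where $H$ is the value of $H_{\rm SR}$ for these arms. Here $\frac12+\sum_{j=2}^{k_0}\frac1j\le L$ and $H\le\max_{2\le k\le k_0}k/\Delta_k^2$. For $2\le k\le k_0$ we have $b/(kL)\ge n/K$, and so $b\Delta_k^2/(kL)\ge R/2$. The probability is therefore at most $K^2e^{-R/6}$.

*Some $\hat\mu_i$ is off by more than $\Delta_1/4$.* By Lemma 7 and (3), the probability is at most $2Ke^{-R/320}$.

*Some sample misrepresents its pool.* This event matters only if $a\ge1$ and $E\ge2$. Let $\bar g$ be the mean of row $i$ on a pool $P_{\ell,s}$ with $\ell<E$. By Hoeffding's inequality without replacement, each of the events
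$$\{i\text{ is active and }X_{i,\ell,s}<\bar g-\sqrt{R/(4N_{\ell,s})}\},\qquad\{Z_{i,\ell,s}>\bar g+\sqrt{R/(4a)}\}$$
has probability at most $e^{-R/2}$. There are at most $KEL$ triples $(i,\ell,s)$.

Outside these events, $B=1$. If $A=1$, the recommendation is correct. Otherwise $d\ge\Delta_1/2$, so $\gamma\ge R/4\ge1$. Both audits then pass, and AUDIT recommends $B$. This proves the first bound of Theorem 4.

### D.3 The stochastic case

For $s\in[L]$, let $r_s=\max\{2,2^{s-2}\}$ and $\delta_s=\Delta_{r_s}$. Define
$$\Lambda=\min_{s\in[L]}\min\Big\{\frac{n\delta_s^2}{2^sL},\ n\pi_s\Delta_1\delta_s+b\delta_s^2\Big\},\qquad\xi=10^{-7}\Lambda.$$
We prove that $\mathrm{err}_{\rm STO}\le K^Ce^{-\xi}$ for a universal $C$, and may assume $\xi\ge1$. The first term in the definition of $\Lambda$ gives
$$\Lambda\le n\pi_s\delta_s^2\ \text{ for all }s,\qquad\Lambda\le\frac{n\Delta_1^2}{2L},\qquad\Lambda\le\frac nK.\tag{5}$$

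Call $s$ *deep* if $b\delta_s^2\ge\Lambda/2$, and *shallow* otherwise. If some $s$ is deep, then $b\ge40$, so $a\ge b/80$. Thus
$$s\text{ shallow}\ \Rightarrow\ n\pi_s\delta_s\ge\frac\Lambda{2\Delta_1},\qquad\qquad s\text{ deep}\ \Rightarrow\ a\delta_s^2\ge\frac\Lambda{160}.\tag{6}$$

We name three events in stage $s$ of epoch $\ell$.

- Arm $i$ is *upset* if it is eliminated in this stage although $\mu_1-\mu_i\le\delta_s/2$.
- An active arm $i$ is *low* if $X_{i,\ell,s}<\mu_i-\delta_s/4$.
- The stage is *crowded* if at least $2^{s-2}$ active arms $h$ have $X_{h,\ell,s}\ge\mu_h+\delta_s/4$.

Put $q_{\ell,s}=N_{\ell,s}\delta_s^2/8\ge T_\ell\pi_s\delta_s^2/160$.

**Lemma 8.** *If an arm is upset, then it is low or the stage is crowded. Given $\mathcal F_{\ell-1}$, a fixed arm is upset in stage $s$ with probability at most $5e^{-q_{\ell,s}}$. If $q_{\ell,s}\ge6$, the stage is crowded with conditional probability at most $\exp(-2^{s-3}q_{\ell,s})$.*

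*Proof.* Suppose $i$ is upset. At least $2^{s-2}$ of the $2^{s-1}$ survivors have mean at most $\mu_1-\delta_s$. For $s\ge2$, this holds because at most $r_s-1\le2^{s-2}$ arms have a larger mean. For $s=1$, it holds because $i$ must be arm 1.

If $i$ is not low, each such survivor $h$ satisfies
$$X_{h,\ell,s}\ge X_{i,\ell,s}\ge\mu_1-3\delta_s/4\ge\mu_h+\delta_s/4.$$
So the stage is crowded.

Write $q=q_{\ell,s}$. Given $\mathcal F_{\ell-1}$ and the active set, the stage means are independent. Each deviates by $\delta_s/4$ in a given direction with probability at most $e^{-q}$. There are at most $2^s$ active arms, so Markov's inequality bounds the probability of crowding by $4e^{-q}$. This gives the second claim.

A union bound over subsets of the active arms also bounds the probability of crowding by $2^{2^s}e^{-2^{s-2}q}$. This is at most $e^{-2^{s-3}q}$ when $q\ge6>8\ln2$. ∎

We next bound the variance caused by the upsets that the audit does not exclude. Set $W_{i,\ell}=T_\ell/(n^2\pi_s)$ if arm $i$ is upset in stage $s$ of epoch $\ell$ and at least one of the following holds:

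- $s$ is shallow;
- the stage is crowded and $q_{\ell,s}\ge6$.

Otherwise set $W_{i,\ell}=0$.

**Lemma 9.** *With probability at least $1-K\,36^Ee^{-\xi}$, every arm $i$ satisfies $120\sum_\ell W_{i,\ell}\le\Delta_1^2/\Lambda$.*

*Proof.* Let $\eta=\Lambda^2/(640\Delta_1^2)$. Fix $i$ and $\ell$, and put $w_s=\eta T_\ell/(n^2\pi_s)$. For shallow $s$, (6) gives
$$q_{\ell,s}\ge\frac{T_\ell}{n^2\pi_s}\cdot\frac{(n\pi_s\delta_s)^2}{160}\ge w_s.$$
For every $s$, the inequality $2^s\ge1/(L\pi_s)$ and (5) give
$$2^{s-3}q_{\ell,s}\ge\frac{T_\ell\Lambda}{1280\,nL\pi_s}\ge w_s.$$
By Lemma 8, $\Pr(\eta W_{i,\ell}=w_s\mid\mathcal F_{\ell-1})\le5e^{-w_s}$. Since $w_{s+1}\ge\sqrt2\,w_s$,
$$\mathbb E\big[e^{\eta W_{i,\ell}/2}\mid\mathcal F_{\ell-1}\big]\le1+5\sum_se^{-w_s}(e^{w_s/2}-1)\le1+5\sum_s\min\Big\{\frac{w_s}2,\frac2{w_s}\Big\}\le36.$$
Multiply over epochs and apply Markov's inequality. Except with probability $36^Ee^{-\xi}$,
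$$\sum_\ell W_{i,\ell}\le\frac{2\xi}\eta=1280\cdot10^{-7}\,\frac{\Delta_1^2}\Lambda.$$
A union bound over the arms finishes the proof. ∎

**The good event.** Consider the following four statements.

1. $A=1$. If arm 1 is eliminated, it is upset, and $q_{E,s}\ge\Lambda/320$ by (5). So this fails with probability at most $5Le^{-\Lambda/320}$.
2. $|\hat\mu_i-\mu_i|\le\sqrt{\xi V_i}$ for all $i$. By (3), $V_i$ lies in one of $L+6$ fixed intervals $[v/2,v]$. Lemma 7 with $z=\sqrt{\xi v/2}$ bounds the failure probability by $2K(L+6)e^{-\xi}$.
3. If $a\ge1$, then $Z_{i,\ell,s}\ge\mu_i-\sqrt{\xi/a}$ for all $i$, all $s$ and all $\ell<E$. The set $S_{\ell,s}$ consists of $a$ distinct rounds chosen independently of the entries of epoch $\ell$. So this fails with probability at most $KELe^{-2\xi}$.
4. The conclusion of Lemma 9 holds.

Since $36^E\le(K+1)^6$, all four hold except with probability $K^Ce^{-\xi}$. We show that they imply $J=1$.

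Suppose instead that $J=j\ne1$. Then $B=j$, $d>0$, $\gamma\ge1$, and both audits pass. By statement 2,
$$d+\Delta_j=(\hat\mu_j-\mu_j)-(\hat\mu_1-\mu_1)\le\sqrt\xi\big(\sqrt{V_1}+\sqrt{V_j}\big).\tag{7}$$
With (3), this gives $\gamma=\kappa d^2\le160\xi$. We now fix $i\in\{1,j\}$ and bound $V_i$.

*The first epoch.* We have $\tau\le9K+2L\kappa$ and $1/\kappa\le d^2$. By (3) and (5),
$$v_{i,1}\le\frac{360K}{n\kappa}+\frac{80L}n\le\frac{360d^2+40\Delta_1^2}\Lambda.$$

For $\ell<E$, let $s$ be the level of $i$ in epoch $\ell$. We split the terms $v_{i,\ell+1}$ into three groups.

*Short epochs: $T_\ell<1280n\gamma/\Lambda$.* These lengths double, so they sum to at most $2560n\gamma/\Lambda$. By (3) and $T_{\ell+1}\le6T_\ell$, the group contributes at most
$$\frac{40\cdot6\cdot2560\,\gamma}{\kappa\Lambda}=\frac{614400\,d^2}\Lambda.$$

*Late exits: $\delta_s<2\Delta_j$.* By (5), $1/\pi_s\le4n\Delta_j^2/\Lambda$. By (4), the group contributes at most $80\Delta_j^2/\Lambda$.

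*All other epochs.* Here $\delta_s\ge2\Delta_j>\delta_1$. So $s>1$, and arm $i$ was upset in stage $s$. The epoch is not short, so (5) gives
$$N_{\ell,s}\delta_s^2\ge\frac{T_\ell\Lambda}{20n}\ge64\gamma.$$
Hence $\sqrt{\gamma/N_{\ell,s}}\le\delta_s/8$ and $q_{\ell,s}\ge8$.

Suppose $s$ is deep. Then $a\ge1$ and $E\ge2$, so arm $i$ was actually audited, and it passed. Whichever stage was audited, the minimality of $U_i$ and statement 3 give
$$X_{i,\ell,s}+\frac{\delta_s}8\ \ge\ U_i\ \ge\ \mu_i-\sqrt{\xi/a}-\sqrt{\gamma/a}\ \ge\ \mu_i-14\sqrt{\xi/a}\ \ge\ \mu_i-\frac{\delta_s}8.$$
The last step uses $\sqrt{\xi/a}\le0.004\,\delta_s$, which follows from (6). So arm $i$ was not low, and by Lemma 8 the stage was crowded.

Thus $W_{i,\ell}=T_\ell/(n^2\pi_s)$, whether $s$ is deep or shallow. By (4), $v_{i,\ell+1}\le120W_{i,\ell}$. By statement 4, the group contributes at most $\Delta_1^2/\Lambda$.

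Adding the four contributions gives $V_i\le10^6(d+\Delta_j)^2/\Lambda$ for both $i=1$ and $i=j$. Then (7) yields
$$d+\Delta_j\le2\sqrt{0.1}\,(d+\Delta_j),$$
a contradiction. Hence $J=1$ on the good event.

### D.4 From $\Lambda$ to the stated exponents

Since $2^s\le4r_s$ and $\pi_s\ge1/(2^sL)$, we have $4\Lambda\ge R_{\rm BOB}(n/L,b)$.

For the other exponent, write $H=H_{\rm SR}$. Then $\delta_s^2\ge2^s/(4H)$ and $\Delta_1^2\ge2/H$. The first term in the definition of $\Lambda$ is therefore at least $n/(4LH)$. For the second term there are two cases.

- If $2^s\le2k_*$, then $\pi_s\ge(2^{s+1}k_*)^{-1/2}$, so $n\pi_s\Delta_1\delta_s\ge n/(2\sqrt{k_*}H)$.
- If $2^s>2k_*$, then $k_*<K$, because $2^s<2K$. So $k_*=(n/b)^{2/3}$, and $b\delta_s^2\ge bk_*/(2H)=n/(2\sqrt{k_*}H)$.

Thus $4\Lambda\ge n/(\rho H)$. This completes the proof of Theorem 4. ∎

*Proof of Corollary 5.* If $b\ge n/L^3$, then $\rho=L$, and Theorem 4 gives both bounds.

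For the converse, the adversarial bound makes the learner $\frac1{20K}$-robust for large $n$. Compare its stochastic bound with Theorem 3. The problem in that theorem has $H_{\rm SR}\le1200K^2$, so $c'/L\le10^4/\rho+o(1)$. Hence $\min\{\sqrt K,\beta^{-1/3}\}\le10^4L/c'$. By the assumption on $K$, the minimum is $\beta^{-1/3}$. ∎
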